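\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dt}{\tilde D}
\newcommand{\mk}[1]{\fbox{\footnotesize\textsf{#1}}\,}
\newcommand{\Reproved}{\mk{statement from \cite{TT}; new proof}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{steps}{\begin{enumerate}[label=\textit{Step~\arabic*.},leftmargin=*,itemsep=2pt,topsep=2pt]}{\end{enumerate}}

\title{Why is ridge leverage stable?\\ A one-row proof of the sharp bounds for ridge leverage\\ and regularised dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

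\begin{document}
\maketitle

\section*{Abstract}

Tajfar and Tajfar \cite{TT} showed that a ridge leverage score is Lipschitz in the operator norm, with best constant $3\sqrt3/(8\sqrt\lambda)$. We prove this in a few lines by reducing to matrices with one row. For $\lambda=1$, the score of a single row $x$ is $f(x)=x_i^2/(1+\|x\|^2)$, and the score of a matrix $W$ is the maximum of $f(W^\top u)$ over unit vectors $u$. A two-line bound on $\nabla f$ therefore gives the theorem. Their regularised dimensionality is the same expression at $u=W_i/\|W_i\|$, so its stability bound follows from the same estimate and the chain rule. We also shorten the proof of their asymptotic bound, lower its error term, and prove their conjecture on the best additive constant.

\paragraph{Limitations.} The results of \cite{TT} on discontinuity, effective dimension and feature recovery are separate from these bounds and are not treated.

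\paragraph{Keywords:} ridge leverage; feature dimensionality; sharp constants; Rayleigh quotient.

\paragraph{AI use statement.} The proofs and the text were produced by Claude, an AI system.

\section*{Executive summary}

\paragraph{Question.} We take the main theorem of \cite{TT} to be the sharp bound for the ridge leverage $\ell_i$ (Theorem~5.4 there), together with the companion bounds for the regularised dimensionality $\Dt_i$ (Theorems~5.21 and 5.23). That paper treats the two metrics by separate arguments, although the constant $3\sqrt3/8$ occurs for both. Can one elementary estimate account for both?

\paragraph{Sources.} For ridge leverage see \cite{AM,CMM}, and for perturbations of unregularised leverage see \cite{HIW}. The metric $\Dt_i$ was introduced in \cite{TT} as a ridge version of the feature dimensionality of \cite{El}. The only earlier proofs of the sharp bounds that we know are those in \cite{TT}, including its Appendices~B and C. The description of leverage as a maximum is standard; Avron et al.\ \cite[Definition~3]{Av} adopt it as their definition. The same Cauchy--Schwarz inequality is used to compare dimensionality with leverage in \cite{Iv,TT}. Further credits follow the individual proofs.

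\paragraph{Main results.} Let $R$ be the larger of the operator norms of the two matrices compared.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Ridge leverage} (Theorem~\ref{thm:lev}). A simpler proof of the sharp constant $\frac{3\sqrt3}{8\sqrt\lambda}$, for all shapes and all pairs of matrices.
\item \emph{Regularised dimensionality} (Theorems~\ref{thm:dim} and \ref{thm:asy}). Simpler proofs of the constant $\frac{3\sqrt3}{8\sqrt\lambda}+\frac R{4\lambda}$ and of the asymptotic additive constant $\frac1{4\sqrt2}$.
\item \emph{The best additive constant} (Theorem~\ref{thm:conj}). Conjecture C7$''$ of \cite{TT} holds. Items 1 and 2 do not depend on this.
\end{enumerate}

\paragraph{What was verified.} All proofs are written out, and none invokes a result of \cite{TT}. No step needs a computer. The text has not been independently refereed.

\section*{Roadmap}

Sections~\ref{sec:not} and \ref{sec:def} introduce the objects, and Section~\ref{sec:pre} proves the only lemma. Section~\ref{sec:stab} derives the bounds; the whole proof for ridge leverage consists of Lemma~\ref{lem:f} and \S\ref{ssec:lev}. Section~\ref{sec:con} compares the arguments with the earlier ones.

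\section{Notation and conventions}\label{sec:not}

Throughout, $d,n\ge1$, $1\le i\le n$, $\lambda>0$ and $W,W'\in\R^{d\times n}$ are arbitrary. We write $W_i$ for column $i$ of $W$, $\mathsf e_i$ for the $i$-th standard basis vector, and $x_{-i}$ for the vector $x$ with entry $i$ deleted. Vector norms are Euclidean. Put
\[
E=W'-W,\qquad h=\|E\|_{\op},\qquad R=\max(\|W\|_{\op},\|W'\|_{\op}),\qquad L=\frac{3\sqrt3}8,\qquad c=\frac1{\sqrt2}.
\]
The box after the title of a statement records its origin.

\section{Definitions}\label{sec:def}

\begin{definition}[the two metrics]\mk{from \cite{AM,CMM,TT}}
The ridge leverage and the regularised dimensionality of column $i$ are
\[
\ell_i(W;\lambda)=W_i^\top(WW^\top+\lambda I)^{-1}W_i,\qquad
\Dt_i(W;\lambda)=\frac{\|W_i\|^4}{\|W^\top W_i\|^2+\lambda\|W_i\|^2},
\]
with $\Dt_i(W;\lambda)=0$ when $W_i=0$.
\end{definition}

Both metrics are unchanged when $(W;\lambda)$ is replaced by $(W/\sqrt\lambda;1)$. This substitution divides $h$ and $R$ by $\sqrt\lambda$ and turns each bound below into its case $\lambda=1$. \emph{In all proofs we therefore take $\lambda=1$} and omit it from the notation.

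\begin{definition}[profile and scalar excess]\mk{from \cite{TT}}
For $\rho>0$, let $\Phi(\rho)$ be the supremum of $\sqrt\lambda\,|\Dt_i(W;\lambda)-\Dt_i(W';\lambda)|/h$ over all $d,n,i,\lambda$ and all $W\ne W'$ with $R\le\rho\sqrt\lambda$. Let
\[
F(r)=\frac{\mathrm d}{\mathrm dr}\,\frac{r^2}{1+r^2}=\frac{2r}{(1+r^2)^2},\qquad
\chi_s^\star=\max_{r\ge0}\Big(F(r)-\frac r4\Big).
\]
Since $F$ decreases beyond $1/\sqrt3$, this equals the maximum over $(0,1/\sqrt3]$ used in \cite{TT}.
\end{definition}

\begin{definition}[one-row leverage]\mk{notation}
For $x\in\R^n$, the ridge leverage of the $1\times n$ matrix $x^\top$ at $\lambda=1$ is
\[
f(x)=\frac{x_i^2}{1+\|x\|^2}.
\]
\end{definition}

\section{Tools and a preliminary fact}\label{sec:pre}

Apart from elementary calculus, we use the Cauchy--Schwarz inequality and the AM--GM inequality $4\alpha\beta\le(\alpha+\beta)^2$.

\begin{lemma}[one row]\label{lem:f}\Reproved
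$\|\nabla f(x)\|\le L$ for every $x\in\R^n$. Hence $f$ is $L$-Lipschitz.
\end{lemma}
\begin{proof}
Put $y=x_i/(1+\|x\|^2)$ and $z=\mathsf e_i-yx$. Then $\nabla f(x)=2yz$, and
\[
y^2+\|z\|^2=1-2yx_i+y^2(1+\|x\|^2)=1-yx_i=z_i\le\|z\|.
\]
Therefore $\|\nabla f(x)\|^2=4y^2\|z\|^2\le4\|z\|^3(1-\|z\|)\le27/64$, as $r^3(1-r)$ is largest at $r=3/4$.
\end{proof}

\noindent\emph{Credit.} Written in coordinates, this inequality is \cite[Lemma~5.19(d)]{TT}, which is proved there by a two-case optimisation and applied only to $\Dt_i$. The bound $z_i\le\|z\|$ and the quartic $r^3(1-r)$ have counterparts in the first proof of \cite[Theorem~5.4]{TT}.

\section{Stability of the two metrics}\label{sec:stab}

\subsection{Ridge leverage: the sharp constant}\label{ssec:lev}

The leverage of a matrix $W$ is the largest leverage of a row $u^\top W$ with $\|u\|=1$. Taking a maximum preserves a Lipschitz constant, so one row is the worst case.

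\begin{theorem}[ridge leverage]\label{thm:lev}\Reproved
For all $d,n,i,\lambda,W,W'$,
\[
|\ell_i(W;\lambda)-\ell_i(W';\lambda)|\le\frac{3\sqrt3}{8\sqrt\lambda}\,\|W-W'\|_{\op}.
\]
The constant is the least possible for every $d,n,i,\lambda$.
\end{theorem}
\begin{proof}\leavevmode
\begin{steps}
\item \emph{Reduction to one row.} Let $M=WW^\top+I$. By Cauchy--Schwarz, $\langle W_i,u\rangle^2\le(W_i^\top M^{-1}W_i)(u^\top Mu)$, with equality when $u$ and $M^{-1}W_i$ are linearly dependent. Thus
\begin{equation}\label{eq:max}
\ell_i(W)=\max_{\|u\|=1}\frac{\langle W_i,u\rangle^2}{1+\|W^\top u\|^2}=\max_{\|u\|=1}f(W^\top u).
\end{equation}
\item \emph{The bound.} For each unit vector $u$, Lemma~\ref{lem:f} gives $|f(W^\top u)-f(W'^\top u)|\le L\|E^\top u\|\le Lh$. So the two maxima differ by at most $Lh$.
\item \emph{Sharpness.} If the only nonzero entry of $W$ is $w$, in column $i$, then $\ell_i(W)=w^2/(1+w^2)$. The slope at $w=1/\sqrt3$ is $L$.\qedhere
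\end{steps}
\end{proof}

\noindent\emph{Credit.} Comparing $W$ and $W'$ on a common test vector is also the device of \cite[Appendix~B]{TT}. There it is applied to a different problem: a constrained minimum in $\R^n$, reached through the inverse of $W^\top W+\lambda I$.

\subsection{Regularised dimensionality: lower bounds}

The examples are those of \cite[Proposition~5.13]{TT}. The second is their family \textsf{F2} in other coordinates.

\begin{proposition}[two examples]\label{prop:low}\mk{from \cite{TT}}
(a) $\Phi(\rho)\ge F(\rho)$ for $\rho>0$. (b) $\Phi(\rho)\ge\frac14\sqrt{\rho^2-1}+\frac1{4\sqrt2}$ for $\rho>1$, and $2\times2$ matrices suffice for this bound.
\end{proposition}
\begin{proof}\leavevmode
\begin{steps}
\item For $d=n=1$ and $W=(w)$ we have $\Dt_1(W)=w^2/(1+w^2)$. Compare $w=\rho$ with $w'\uparrow\rho$ to get (a).
\item For (b), let $0<m<\sqrt{\rho^2-1}$ and
\[
W(\eta)=\begin{pmatrix}c&c\\0&m\end{pmatrix}+\eta\begin{pmatrix}0&1\\1&0\end{pmatrix}.
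\]
Then $\|W(\eta)-W(0)\|_{\op}=|\eta|$, and $\|W(\eta)\|_{\op}\le\sqrt{1+m^2}+|\eta|<\rho$ for small $\eta$. The first column has squared norm $\frac12+\eta^2$, and the two columns have inner product $\frac12+(m+c)\eta$. Hence
\[
\Dt_1(W(\eta))=\frac{1/4+O(\eta^2)}{1+(m+c)\eta+O(\eta^2)},
\]
which gives $\Phi(\rho)\ge(m+c)/4$. Let $m\uparrow\sqrt{\rho^2-1}$.\qedhere
\end{steps}
\end{proof}

\subsection{Regularised dimensionality: upper bounds}

Directly from the definition,
\begin{equation}\label{eq:Df}
\Dt_i(W)=f(W^\top u)\qquad\text{for }u=W_i/\|W_i\|,\quad W_i\ne0.
\end{equation}
So $\Dt_i$ changes for two reasons: $W$ moves, and $u$ turns. The first contributes $L$, as before. The second contributes $R/4$.

\begin{theorem}[regularised dimensionality]\label{thm:dim}\Reproved
For all $d,n,i,\lambda,W,W'$,
\[
|\Dt_i(W;\lambda)-\Dt_i(W';\lambda)|\le\Big(\frac{3\sqrt3}{8\sqrt\lambda}+\frac R{4\lambda}\Big)\|W-W'\|_{\op}.
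\]
The coefficient $1/4$ cannot be lowered, whatever the additive constant.
\end{theorem}
\begin{proof}
The last sentence follows from Proposition~\ref{prop:low}(b) as $\rho\to\infty$. For the bound, we may assume that $W_i$ and $W_i'$ are not both zero.
\begin{steps}
\item \emph{The segment.} For $\eta\in[0,1]$ let $B=W+\eta E$ and $G(\eta)=\Dt_i(B)$; note $\|B\|_{\op}\le R$. The column $B_i$ vanishes for at most one $\eta$, and $G$ is continuous there because $0\le G\le\|B_i\|^2$. By the mean value theorem it suffices to bound the derivative $\dot G$ where $B_i\ne0$.
\item \emph{The chain rule.} Let $a=\|B_i\|$, $u=B_i/a$ and $x=B^\top u$, so that $x_i=a$. Then $\dot u=v/a$, where $v=E_i-\langle E_i,u\rangle u$. By \eqref{eq:Df},
\[
\dot G=\langle\nabla f(x),E^\top u\rangle+a^{-1}\langle\nabla f(x),B^\top v\rangle.
\]
\item \emph{The two terms.} Put $b=\|x_{-i}\|$, $p=1+a^2+b^2$ and $t=2ab/p^2$. The vector $(\nabla f(x))_{-i}=-2a^2x_{-i}/p^2$ has norm $at$, and $(B^\top v)_i=\langle B_i,v\rangle=0$. Hence
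\begin{equation}\label{eq:two}
|\dot G|\le|\langle\nabla f(x),E^\top u\rangle|+tR\|v\|.
\end{equation}
The first term is at most $Lh$ by Lemma~\ref{lem:f}. The second is at most $Rh/4$, since $\|v\|\le h$ and $p^2\ge(1+2ab)^2\ge8ab$.\qedhere
\end{steps}
\end{proof}

The two terms in \eqref{eq:two} cannot both be extremal. Taking this into account gives the correct additive constant for large $R$.

\begin{theorem}[large radius]\label{thm:asy}\mk{sharpens \cite[Theorem~5.23]{TT}}
For every $\rho>0$,
\begin{equation}\label{eq:asy}
\Phi(\rho)\le\sqrt{\frac{27}{64}+\Big(\frac\rho4+\frac1{4\sqrt2}\Big)^2}\le\frac\rho4+\frac1{4\sqrt2}+\frac{27}{32\rho}.
\end{equation}
Consequently $\Phi(\rho)-\rho/4\to1/(4\sqrt2)$ as $\rho\to\infty$, and for every positive $\bar R\ge R$,
\[
|\Dt_i(W;\lambda)-\Dt_i(W';\lambda)|\le\Big(\frac{\bar R}{4\lambda}+\frac1{4\sqrt{2\lambda}}+\frac{27}{32\bar R}\Big)\|W-W'\|_{\op}.
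\]
(In \cite{TT} the last coefficient is $9/8$ instead of $27/32$.)
\end{theorem}
\begin{proof}
Let $R\le\rho$ and keep the notation of the previous proof.
\begin{steps}
\item \emph{Combining the two terms.} Let $q=\langle E_i,u\rangle=(E^\top u)_i$. As $\|E^\top u\|\le h$ and $\|E_i\|\le h$, both $(E^\top u)_{-i}$ and $v$ have norm at most $\sqrt{h^2-q^2}$. By \eqref{eq:two} and Cauchy--Schwarz,
\[
|\dot G|\le|\partial_if(x)|\,|q|+t(a+\rho)\sqrt{h^2-q^2}\le\Psi h,
\]
where $\Psi\ge0$ is given by
\begin{equation}\label{eq:Psi}
\Psi^2=(\partial_if(x))^2+t^2(a+\rho)^2=\|\nabla f(x)\|^2+t^2\rho(\rho+2a).
\end{equation}
\item \emph{AM--GM.} Since $2c^2=1$, we have $p^2\ge4(a^2+c^2)(b^2+c^2)\ge8bc(a^2+c^2)$, and so $4t\le2ac/(a^2+c^2)$. Therefore
\[
4t\sqrt{\rho(\rho+2a)}\le\frac{2\,(a\sqrt\rho)\,(c\sqrt{\rho+2a})}{a^2+c^2}\le\frac{a^2\rho+c^2(\rho+2a)}{a^2+c^2}=\rho+c\,\frac{2ac}{a^2+c^2}\le\rho+c.
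\]
\item \emph{Conclusion.} Put $X=(\rho+c)/4$. By Lemma~\ref{lem:f} and Step~2, $\Psi\le\sqrt{L^2+X^2}\le X+L^2/(2X)$. As $X\ge\rho/4$, this proves \eqref{eq:asy}. The limit follows with Proposition~\ref{prop:low}(b), and the last bound is the case $\rho=\bar R/\sqrt\lambda$.\qedhere
\end{steps}
\end{proof}

\noindent\emph{Credit.} The treatment of a vanishing column in Theorem~\ref{thm:dim}, the bound $t\le1/4$, and the use of $\sqrt{h^2-q^2}$ in Theorem~\ref{thm:asy} come from \cite[Lemmas~5.17--5.19]{TT}.

\begin{remark}[the smaller of the two norms]\Reproved
Appendix~C of \cite{TT} proves a variant of Theorem~\ref{thm:dim} whose constant at $\lambda=1$ is $c+\frac14+\frac14R_{\min}$, where $R_{\min}=\min(\|W\|_{\op},\|W'\|_{\op})$. It needs no separate argument. For $h\le1.2$, use Theorem~\ref{thm:dim} with $R\le R_{\min}+h$ and $L+0.3<0.95<c+\frac14$. For $h>1.2$, use $0\le\Dt_i\le1<0.95\,h$.
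\end{remark}

\subsection{The additive constant: proof of C7$''$}

Tajfar and Tajfar conjectured that $1\times1$ matrices determine the best additive constant \cite[Conjecture~5.29]{TT}. They proved the conjectured inequality when $d=1$ or $n=1$, and for $\rho$ outside an interval with endpoints near $0.556$ and $3.326$. Formula \eqref{eq:Psi} gives it for all $\rho$.

\begin{theorem}[best additive constant]\label{thm:conj}\mk{conjectured in \cite{TT}}
$\max_{\rho>0}\big(\Phi(\rho)-\rho/4\big)=\chi_s^\star$. In particular, $3\sqrt3/8$ can be replaced in Theorem~\ref{thm:dim} by $\chi_s^\star\approx0.515$, and by no smaller number.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:low}(a), only the bound $\Phi(\rho)\le\chi_s^\star+\rho/4$ remains. Note that $4\chi_s^\star\ge4F(\frac12)-\frac12=2.06$. All decimals in this proof are exact.
\begin{steps}
\item \emph{A bound on $\Psi$.} Let $R\le\rho$, $s=a^2+b^2=\|x\|^2\le\rho^2$ and $K=2+4\rho^2$. Substituting $\partial_if(x)=2a(1+b^2)/p^2$ in \eqref{eq:Psi} gives
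\[
\Psi^2=\frac{4a^2\big[1+b^2(2+s+2a\rho+\rho^2)\big]}{(1+s)^4}\le\frac{4a^2(1+Kb^2)}{(1+s)^4}.
\]
As before, a bound on $\Psi$ that depends only on $\rho$ is a bound on $\Phi(\rho)$.
\item \emph{The range $\rho\le0.55$.} Here $Ka^2\le3.21\cdot0.3025<1$, so $a^2(1+Kb^2)\le s$. Thus $\Psi\le F(\sqrt s)\le\chi_s^\star+\rho/4$.
\item \emph{The range $0.55\le\rho\le1.2$.} By AM--GM, $4Ka^2(1+Kb^2)\le(1+Ks)^2$ and $4(1+Ks)(K-1)\le K^2(1+s)^2$. With $k=\sqrt K$ we obtain
\[
4\Psi\le\frac{4(1+Ks)}{k(1+s)^2}\le\frac{k^3}{k^2-1}=k+\frac1{2(k-1)}+\frac1{2(k+1)}=:g(k).
\]
The function $g$ is convex for $k>1$, and increasing for $k\ge\sqrt3$ because $g'(k)=k^2(k^2-3)/(k^2-1)^2$. On our range $k=\sqrt{2+4\rho^2}$ exceeds $\sqrt3$ and is convex in $\rho$, so $g(k)$ is convex in $\rho$. It therefore suffices to check $g(k)\le2.06+\rho$ at the endpoints:
\[
g(\sqrt{3.21})<\frac{1.792\cdot3.21}{2.21}<2.61,\qquad g(\sqrt{7.76})<\frac{2.8\cdot7.76}{6.76}<3.26.
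\]
\item \emph{The range $\rho\ge1.2$.} By \eqref{eq:asy} and $c<0.71$, we have $16\,\Phi(\rho)^2\le6.75+(\rho+0.71)^2$. This is less than $(\rho+2.06)^2$, since $(\rho+2.06)^2-(\rho+0.71)^2=2.7\rho+3.7395>6.75$.\qedhere
\end{steps}
\end{proof}

\section{Contributions and open problems}\label{sec:con}

The simplification comes from \eqref{eq:max} and \eqref{eq:Df}, which express both metrics through one function of a vector. After \eqref{eq:max}, no matrix inverse appears again. The table lists the parts of each earlier proof that are no longer needed.

\begin{center}\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\toprule
Proof in \cite{TT} & No longer needed & Used here\\
\midrule
Theorem~5.4 & Derivative of a matrix inverse; push-through identity; spectral bounds on two moments of the inverse; maximisation over a planar region. & Formula \eqref{eq:max} and Lemma~\ref{lem:f}.\\[3pt]
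Appendix~B & Push-through identity; passage to the Gram matrix; minimisation over an affine hyperplane; comparison function built from the minimiser. & The same. Lemma~\ref{lem:f} also serves for $\Dt_i$.\\[3pt]
Theorem~5.21 & Expanded derivative of a quotient of quartics; three-part splitting of the perturbation; eigenvalue-variance bound; two-case optimisation. & Chain rule, Lemma~\ref{lem:f} and $t\le1/4$.\\[3pt]
Appendix~C & Paths in a reduced plane; separate maximisation of two partial derivatives. & Theorem~\ref{thm:dim} and $0\le\Dt_i\le1$.\\[3pt]
Theorem~5.23 & Partial maximisation; change of variable; factorisation of a cubic; one-sided Lipschitz lemma. & AM--GM (Theorem~\ref{thm:asy}, Step~2).\\
\bottomrule
\end{tabular}
\end{center}

\noindent The statements that go beyond \cite{TT} are the bound \eqref{eq:asy} and the previously open range of Theorem~\ref{thm:conj}.

\subsection{Open problems}

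Proposition~\ref{prop:low} and Theorem~\ref{thm:asy} determine $\Phi(\rho)$ up to $O(1/\rho)$ as $\rho\to\infty$. We have not determined the coefficient of $1/\rho$, or a closed form for $\Phi$ valid at every $\rho$.

\end{document}
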